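\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\gp}{\textnormal{\textsc{Partition}}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\dis}{\operatorname{dis}}

\title{Frugal Training with Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best parameters of an algorithm may occupy a tiny part of an infinite parameter space. When the algorithm's cost is piecewise constant in its parameters, Balcan, Sandholm, and Vitercik showed how to learn a finite set that contains a nearly optimal parameter. For accuracy $\epsilon$ and tail probability $\delta$, their sample complexity grows as $d\ln P/(\epsilon\delta)^2$, where $d$ is the dimension and $P$ is the number of pieces. We determine the optimal sample complexity up to constant factors. At constant confidence it is $\Theta(\ln P/(\epsilon\delta))$ for arbitrary pieces. If the pieces are convex or form a cylindrical decomposition, which can be arranged in every semialgebraic problem, it is $\Theta(\ln P/\delta+\min\{d,\ln P\}/(\epsilon\delta))$. The first term is the cost of learning how long to let the algorithm run. Given any upper bound on the optimal cost, $O(d/(\epsilon\delta))$ samples suffice, however many pieces there are.
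\end{abstract}

\section{Introduction}

A solver's running time can vary by orders of magnitude with its parameters, and the best setting depends on the application. It is therefore natural to learn the parameters from sample instances. The learner must be frugal in two ways. Representative instances are scarce, so it should draw few of them. A badly configured solver may never finish, so it should also stop each run at a modest \emph{cap}.

Theoretical work on this problem has mostly taken one of two routes. The first proves uniform convergence over the whole parameter space \citep{GR17,BNVW17,BDSV18,BDDKSV21,NN26}. The second designs capped search procedures for a finite pool of configurations \citep{KLL17,KLLG19,WGS18,WGS19,W20,GL24}. When that pool is sampled from an infinite space, the procedures compete only with a top quantile of the space, and the optimum can be far better.

\citet{BSV20} connected the two routes. They assume that the loss is piecewise constant in the parameter $\rho\in\R^d$ and that its pieces can be computed. Their algorithm returns an \emph{$(\epsilon,\delta)$-optimal subset}: a finite set containing a parameter whose expected loss, with a tail of probability about $\delta$ truncated, is within a factor $1+O(\epsilon)$ of the optimum $\OPT$. It uses caps of size $O(\OPT/\delta)$ and runs for $O(\log(\OPT/\delta))$ rounds. In each round it draws
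\begin{equation}\label{eq:old}
\tilde O\left(\frac{d\ln P+\OPT/\delta}{\epsilon^2\delta^2}\right)
\end{equation}
samples, where $P$ is the number of pieces on the sample.\footnote{Their stopping rule needs only the logarithm of the term $\OPT/\delta$. It does, however, enforce the term $d\ln P/(\epsilon\delta)^2$.} To our knowledge, this has remained the best guarantee for the problem.

We improve it in every one of $\epsilon$, $\delta$, $d$, $P$, and $\OPT$, and we show that the result is optimal. The main idea is that a finite set can contain a good parameter even though no parameter's loss has been estimated to accuracy $\epsilon$. It is enough that one member \emph{has the same loss as} a nearly optimal parameter on all but an $O(\epsilon\delta)$ fraction of instances. Only the piece around that nearly optimal parameter matters. We prove that, under weak geometric conditions, the relevant part of this piece is determined by $2d+1$ instances, no matter how many boundaries each instance contributes.

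Our algorithm has two phases. The first uses coarse estimates to find a suitable cap. The second draws fresh instances, computes the pieces at that cap, and returns one point from each.

\begin{theorem}[Informal]
For a constant failure probability, the following hold.
\begin{enumerate}
\item Our algorithm returns an $(\epsilon,\delta)$-optimal subset of size at most $P+1$. It uses caps of size $O(\OPT/\delta)$ and $O(\ln P/(\epsilon\delta))$ samples in total.
\item For convex or cylindrical pieces, it uses $O(\ln P/\delta+\min\{d,\ln P\}/(\epsilon\delta))$ samples.
\item For such pieces, $O(d/(\epsilon\delta))$ samples suffice if an upper bound on $\OPT$ or a default configuration is available.
\item These sample bounds are tight. Returning a single good parameter takes $\Theta(\ln P/(\epsilon^2\delta))$ samples.
\end{enumerate}
\end{theorem}

For example, consider learning a mixture of $d$ branching rules for integer programming. The bound \eqref{eq:old} is $\tilde O(d^2\OPT/(\epsilon^2\delta^3))$. Given a default mixture, ours is $O(d/(\epsilon\delta))$, which depends on neither the size of the programs nor the size of the search trees. Section~\ref{sec:comparison} gives further comparisons and describes the earlier ideas on which our proofs build.

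\section{Problem definition}\label{sec:def}

We work in the model of \citet{BSV20}. Instances $j$ are drawn independently from an unknown distribution $\Gamma$ on a set $\Pi$. Parameters $\rho$ range over $\cP\subseteq\R^d$. The loss $\ell(\rho,j)\in\Z_{\ge0}\cup\{\infty\}$ is the budget that $\rho$ needs to solve $j$, and $\ell_\tau=\min\{\ell,\tau\}$ is the loss capped at $\tau$. Samples are sequences, so repetitions count. We take $\epsilon\in(0,1]$, $\delta\in(0,1)$, and a failure probability $\zeta\in(0,1/2]$. As is customary, we assume that the events we discuss are measurable.

Let $G_\rho(s)=\Pr_{j\sim\Gamma}[\ell(\rho,j)\ge s]$ and $t_\beta(\rho)=\sup\{s\in\Z_{\ge0}:G_\rho(s)\ge\beta\}$. The \emph{$\beta$-capped expected loss} of $\rho$ is
\begin{equation}\label{eq:R}
R_\beta(\rho)=\E_{j\sim\Gamma}\left[\min\{\ell(\rho,j),t_\beta(\rho)\}\right]=\sum_{s\ge1}G_\rho(s)\,\mathbf 1_{\{G_\rho(s)\ge\beta\}}\ \ge\ \beta\, t_\beta(\rho).
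\end{equation}
We write $\OPT=\inf_{\rho\in\cP}R_{\delta/4}(\rho)$ and assume that it is finite.

\begin{definition}[\citealp{BSV20}]
Call $\rho$ \emph{good} if $R_{\delta/2}(\rho)\le\sqrt{1+\epsilon}\cdot\OPT$. An \emph{$(\epsilon,\delta)$-optimal subset} is a finite subset of $\cP$ that contains a good parameter.
\end{definition}

The learner may call a function $\gp(S,\tau)$. It returns a finite partition of $\cP$ into nonempty \emph{cells}, on each of which $\ell_\tau(\cdot,j)$ is constant for every $j\in S$, together with these constant values. As in \citet{BSV20}, the number of cells $|\gp(S,\tau)|$ is nondecreasing in $S$ and in $\tau$. We also assume that for each fixed $\tau$, almost surely $\ln|\gp(S,\tau)|=o(|S|)$ as the sample grows. This serves only to make our sampling loops stop, and their loop needs a condition of the same kind.

Our bounds hold for every such function, and they improve under either of two conditions. For $C\subseteq\R^d$ and $y\in\R^{d-1}$, let $C_y=\{z\in\R:(y,z)\in C\}$ be the fiber of $C$ over $y$.

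\begin{definition}[Convex]
The function $\gp$ is \emph{convex} if every $\gp(\{j\},\tau)$ has convex cells and $\gp(S,\tau)$ is the common refinement of these partitions over $j\in S$. The cells need not be closed, bounded, or full-dimensional.
\end{definition}

\begin{definition}[Cylindrical]
The one-cell partition of $\R^0$ is cylindrical. A finite partition of $\R^d$ is \emph{cylindrical} if there is a cylindrical partition of $\R^{d-1}$, its \emph{base}, with the following property. For each base cell $U$, the set $U\times\R$ is a union of cells $D_1,\dots,D_r$ whose fibers over every $y\in U$ are nonempty intervals (possibly points), in this order from left to right. The function $\gp$ is \emph{cylindrical} if each of its outputs is a subfamily of some cylindrical partition of $\R^d$.
\end{definition}

We set $\kappa=2d+1$ if $\gp$ is convex or cylindrical, and $\kappa=\infty$ otherwise.

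\subsection{Example applications}

\paragraph{Tree search.} Suppose branch-and-bound branches on the variable that maximizes a linear combination of $d$ scores with weights $\rho\in[0,1]^d$, breaking ties in a fixed order \citep{BDSV18}. The loss is the tree size. The weights that produce a given sequence of decisions form the solution set of a system of strict and weak linear inequalities. Hence $\gp$ is convex.

\paragraph{Clustering.} The linkage families of \citet{BNVW17} have one parameter, and the loss is the number of merges needed to reach an acceptable clustering \citep{BSV20}. The cells are intervals, so $\gp$ is both convex and cylindrical.

\paragraph{Curved boundaries.} Suppose the level sets of each $\ell_\tau(\cdot,j)$ are semialgebraic or, more generally, definable in a fixed o-minimal expansion of the real field. By the cell decomposition theorem \citep[Chapter 3]{vdD98}, any finitely many such sets are unions of cells of a single cylindrical partition. A cylindrical $\gp$ therefore exists, and in the semialgebraic case the algorithm of \citet{C75} computes it. It may have many more cells than the coarsest valid partition.

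\section{From agreement to near-optimality}\label{sec:agree}

We first reduce our goal to imitating one parameter. For the rest of the paper, let
\[\beta=\delta/4\qquad\text{and}\qquad\gamma=\epsilon\beta/8.\]
Fix a parameter $\rho^*$ with $R_\beta(\rho^*)\le(1+\epsilon/8)\OPT$. One exists even if $\OPT=0$, because every nonzero value of $R_\beta$ is at least $\beta$. For a cap $H\ge1$, define the \emph{disagreement}
\[\dis_H(\rho)=\Pr_{j\sim\Gamma}\left[\ell_H(\rho,j)\ne\ell_H(\rho^*,j)\right].\]

\begin{lemma}\label{lem:agree}
A parameter $\rho$ is good in each of the following cases:
\begin{enumerate}
\item $t_\beta(\rho^*)<H$ and $\dis_H(\rho)\le\gamma$;
\item $t_\beta(\rho^*)\ge H$ and $R_{2\beta}(\rho)\le\beta H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t=t_\beta(\rho^*)$. In the first case, $G_\rho(s)\le G_{\rho^*}(s)+\gamma$ for all $s\le H$. In particular $G_\rho(t+1)<\beta+\gamma\le2\beta$. By \eqref{eq:R},
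\[R_{2\beta}(\rho)\le\sum_{s=1}^tG_\rho(s)\le R_\beta(\rho^*)+\gamma t\le(1+\epsilon/8)R_\beta(\rho^*).\]
In the second case, $R_{2\beta}(\rho)\le\beta t\le R_\beta(\rho^*)$. Either way $R_{2\beta}(\rho)\le(1+\epsilon/8)^2\OPT$. The lemma follows because $(1+\epsilon/8)^4\le e^{\epsilon/2}\le1+\epsilon$.
\end{proof}

\section{Our main result: A sample-optimal algorithm for $(\epsilon,\delta)$-optimal subsets}\label{sec:alg}

The algorithm uses one estimator and one rule for choosing points. Given a sample $S$ and a cap $H$, let $\hat G_\rho(s)$ be the fraction of $j\in S$ with $\ell(\rho,j)\ge s$, and let
\[\hat R(\rho)=\sum_{s=1}^H\hat G_\rho(s)\,\mathbf 1_{\{\hat G_\rho(s)\ge3\beta/2\}}.\]
This quantity is constant on each cell of $\gp(S,H)$ and can be read from its output.

If $\gp$ is not convex, the \emph{representative} of a cell is any of its points. If $\gp$ is convex, the representative is the cell's \emph{center}, defined as follows. Let $C$ be a nonempty convex set with affine hull $\Lambda$. Among the pairs $(x,r)\in\Lambda\times(0,1]$ such that $\{y\in\Lambda:\|y-x\|<r\}\subseteq C$, take the one that minimizes $\|x\|^2+1/r$. The center of $C$ is $x$. Appendix~\ref{app:geometry} shows that it is well defined.

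\begin{algorithm}[t]
\caption{Two-phase algorithm for $(\epsilon,\delta)$-optimal subsets}\label{alg:main}
\begin{algorithmic}[1]
\Require $\epsilon,\delta,\zeta$.
\State Set $\theta\gets1/3$, $m_0\gets\lceil\ln(3/\zeta)\rceil$, $w_1\gets\lceil1024/(\theta^2\beta)\rceil$, and $w_2\gets2\lceil1024/\gamma\rceil$.
\Statex \textbf{Phase 1: find a cap.}
\State Set $m\gets m_0$ and $H\gets1$. Draw a sample $S_1$ of size $mw_1$.
\Loop
\If{$|\gp(S_1,H)|>e^m$} double $m$ and extend $S_1$ to size $mw_1$.
\ElsIf{$\min_\rho\hat R(\rho)>3\beta H/4$ on $S_1$} double $H$.
\Else{} let $\rho_0$ minimize $\hat R$ and leave the loop.
\EndIf
\EndLoop
\Statex \textbf{Phase 2: discretize.}
\State Set $m\gets m_0$. Draw a fresh sample $S_2$ of size $mw_2$.
\While{$m<\kappa$ and $|\gp(S_2,H)|>e^m$}
\State Double $m$ and extend $S_2$ to size $mw_2$.
\EndWhile
\Ensure $\rho_0$ and the representative of each cell of $\gp(S_2,H)$.
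\end{algorithmic}
\end{algorithm}

\paragraph{High-level description of the algorithm.} Phase 1 of Algorithm~\ref{alg:main} doubles the cap, as in \citet{BSV20}, until it finds a parameter $\rho_0$ whose capped expected loss is at most $\beta H$. Its estimates need only be accurate to a constant factor, so its sample size does not involve $\epsilon$. If the final cap is too small to observe $\rho^*$ properly, then $\rho_0$ is good by the second case of Lemma~\ref{lem:agree}. Otherwise, Phase 2 supplies a parameter to which the first case applies.

\paragraph{Algorithm analysis.} Let $\bar H=\max\{1,\lfloor16\,\OPT/\delta\rfloor\}$, and let $P$ be the largest number of cells returned by any call that the algorithm makes.

\begin{theorem}\label{thm:main}
With probability at least $1-\zeta$, Algorithm~\ref{alg:main} terminates and the following hold.
\begin{enumerate}
\item Every cap is at most $\bar H$. Hence the cap is doubled at most $\log_2\bar H$ times, and $P\le\max_{i\in\{1,2\}}|\gp(S_i,\bar H)|$ for the final samples $S_1$ and $S_2$.
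\item The output is an $(\epsilon,\delta)$-optimal subset of size at most $P+1$.
\item The total number of samples is
\[O\left(\frac{\ln P}{\delta}+\frac{\min\{\kappa,\ln P\}+\ln(1/\zeta)}{\epsilon\delta}\right),\]
where the implied constant is absolute.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:phase1} and~\ref{lem:phase2} below hold together with probability at least $1-\zeta$. The first gives Part 1 and $R_{2\beta}(\rho_0)\le\beta H$. The second gives an output parameter with disagreement at most $\gamma$. Lemma~\ref{lem:agree} shows that one of these two parameters is good, which proves Part 2. Phase 1 doubles $m$ only when $m<\ln P$, and Phase 2 only when $m<\min\{\kappa,\ln P\}$. So the number of samples is at most
\[w_1\max\{m_0,2\ln P\}+w_2\max\{m_0,2\min\{\kappa,\ln P\}\},\]
which proves Part 3.
\end{proof}

Within a phase, the product of the sample size and the cap doubles from one call to the next. Its sum over all calls is therefore at most $2\bar H$ times the total number of samples.

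Both phases rely on a multiplicative deviation bound. It depends only on the number of behaviors seen on the sample at hand, and it covers all caps at no extra cost. Let $\cF$ be a class of functions $\Pi\to\Z_{\ge0}\cup\{\infty\}$. Let $G_f(s)$ and $\hat G_f(s)$ be the true and empirical probabilities that $f(j)\ge s$. Let $N(S,s)$ be the number of distinct vectors $(\min\{f(j),s\})_{j\in S}$ with $f\in\cF$.

\begin{lemma}\label{lem:relative}
Let $\theta,\nu\in(0,1]$, $m\ge1$, and $n\ge1024m/(\theta^2\nu)$. With probability at least $1-e^{-2m}$ over $S\sim\Gamma^n$, for all $f\in\cF$ and all integers $s\ge1$ with $N(S,s)\le e^m$,
\begin{equation}\label{eq:relative}
\hat G_f(s)\le(1+\theta)\max\{G_f(s),\nu\}\quad\text{and}\quad G_f(s)\le(1+\theta)\max\{\hat G_f(s),\nu\}.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:relative}. We will apply the lemma to prefixes of an infinite stream of instances, once for each integer $m\ge m_0$. The total failure probability is then $\sum_{m\ge m_0}e^{-2m}\le e^{-m_0}\le\zeta/3$.

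\paragraph{Finding a cap.} We analyze Phase 1 for a general $\theta$, which will be useful in Corollary~\ref{cor:single}.

\begin{lemma}\label{lem:phase1}
Run Phase 1 with any $\theta\in(0,1/3]$. With probability at least $1-\zeta/3$, it terminates with $H\le\bar H$ and $R_{2\beta}(\rho_0)\le\min\{\beta H,(1+\theta)^2\OPT\}$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:relative} with $\cF=\{\ell(\rho,\cdot):\rho\in\cP\}$, $\nu=\beta$, and $n=mw_1$ for every $m\ge m_0$. Suppose that all of its conclusions hold. Consider an iteration with at most $e^m$ cells. For $s\le H$ we have $N(S_1,s)\le|\gp(S_1,H)|\le e^m$, so \eqref{eq:relative} holds for all $\rho$ and all $s\le H$.

If $\hat G_\rho(s)\ge3\beta/2$, then \eqref{eq:relative} gives $G_\rho(s)>\beta$ and $\hat G_\rho(s)\le(1+\theta)G_\rho(s)$. Summing over such $s$ gives $\hat R(\rho)\le(1+\theta)R_\beta(\rho)$, and so
\begin{equation}\label{eq:minR}
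\min_\rho\hat R(\rho)\le(1+\theta)\OPT.
\end{equation}
Thus $H$ is doubled only when $\frac34\beta H<\frac43\OPT$, in which case $2H<\frac{128}{9}\OPT/\delta$. This proves $H\le\bar H$. Since $\ln|\gp(S,\bar H)|=o(|S|)$, the value $m$ is doubled finitely often, and the phase terminates.

Now consider the last iteration. If $s\le H$ and $G_{\rho_0}(s)\ge2\beta$, then \eqref{eq:relative} gives $\hat G_{\rho_0}(s)\ge3\beta/2$ and $G_{\rho_0}(s)\le(1+\theta)\hat G_{\rho_0}(s)$. This cannot happen at $s=H$, because it would imply $\hat R(\rho_0)\ge3\beta H/2$. So every $s$ that contributes to $R_{2\beta}(\rho_0)$ in \eqref{eq:R} is less than $H$, and $R_{2\beta}(\rho_0)\le(1+\theta)\hat R(\rho_0)$. The two bounds follow from $\hat R(\rho_0)\le3\beta H/4$ and from \eqref{eq:minR}.
\end{proof}

\paragraph{Discretizing the parameter space.} Fix the cap $H$, and let
\[A_j=\{\rho\in\cP:\ell_H(\rho,j)=\ell_H(\rho^*,j)\}.\]
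Write $\hat\rho(S)$ for the representative of the cell of $\gp(S,H)$ that contains $\rho^*$. The next lemma is the reason that the number of cells can be removed from the bound.

\begin{lemma}\label{lem:compress}
Suppose $\gp$ is convex or cylindrical. There is a map $V$ from nonempty samples to subsets of $\R^d$ such that for every $S$:
\begin{enumerate}
\item $\hat\rho(S)\in V(S)\subseteq\bigcap_{j\in S}A_j$;
\item $S$ has a subsequence $B$ of length at most $2d+1$ such that $V(J)=V(S)$ for every nonempty subsequence $J$ of $S$ that contains $B$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof sketch]
In the convex case, $V(S)$ consists of the center alone. If the cell has dimension $k$, then $2(d-k)$ instances determine its affine hull and $k+1$ more determine the center. In the cylindrical case, $V(S)$ is a prism around $\rho^*$. We build it one coordinate at a time, and for each coordinate one instance supplies a floor and one supplies a ceiling. The complete proof is in Appendix~\ref{app:geometry}.
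\end{proof}

The map $V$ depends on $\rho^*$, but it appears only in the analysis. We combine it with the block argument that \citet{BHMZ20} gave for stable compression schemes.

\begin{lemma}\label{lem:stable}
Suppose $\gp$ is convex or cylindrical. Let $m\ge2d+1$ be an integer and let $n$ be a positive multiple of $2m$. With probability at least $1-4^me^{-\gamma n/2}$ over $S\sim\Gamma^n$, we have $\dis_H(\hat\rho(S))\le\gamma$.
\end{lemma}

\begin{proof}
Split $S$ into $2m$ blocks of equal length. Some union $J$ of exactly $m$ blocks contains $B$, so $V(J)=V(S)$. Suppose $\dis_H(\hat\rho(S))>\gamma$. Then $\Pr_{j\sim\Gamma}[V(J)\not\subseteq A_j]>\gamma$, and yet $V(J)\subseteq A_j$ for all $n/2$ instances of $S$ outside $J$. For a fixed choice of blocks, those instances are independent of $V(J)$, so this event has probability at most $e^{-\gamma n/2}$. There are $\binom{2m}{m}\le4^m$ choices.
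\end{proof}

\begin{lemma}\label{lem:phase2}
Conditioned on the outcome of Phase 1, with probability at least $1-2\zeta/3$, Phase 2 terminates and $\dis_H(\hat\rho(S_2))\le\gamma$.
\end{lemma}

\begin{proof}
Termination follows from $\ln|\gp(S,H)|=o(|S|)$. Let $\cF$ consist of the indicators $j\mapsto\mathbf 1_{\{\rho\notin A_j\}}$ for $\rho\in\cP$, so that $N(S,1)\le|\gp(S,H)|$. For every $m\ge m_0$, apply Lemma~\ref{lem:relative} with $\theta=1$, $\nu=\gamma/2$, and $n=mw_2$. If $m\ge\kappa$, apply Lemma~\ref{lem:stable} as well; it fails with probability at most $4^me^{-1024m}\le e^{-2m}$. All of these conclusions hold with probability at least $1-2\zeta/3$.

If the loop ends with $m\ge\kappa$, Lemma~\ref{lem:stable} gives the claim. Otherwise it ends with at most $e^m$ cells. The indicator belonging to $\hat\rho(S_2)$ vanishes on $S_2$, so \eqref{eq:relative} with $s=1$ gives $\dis_H(\hat\rho(S_2))\le2\nu=\gamma$.
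\end{proof}

\paragraph{Removing the number of cells altogether.} When $\kappa$ is finite, $P$ is needed only in the search for a cap. Almost any prior knowledge makes that search unnecessary.

\begin{cor}\label{cor:free}
Suppose $\gp$ is convex or cylindrical. Suppose the learner is given either a number $T\ge\OPT$ or a default parameter $\rho_1$ for which $T=R_{\delta/4}(\rho_1)$ is finite but unknown. Then, with probability at least $1-\zeta$, it can find an $(\epsilon,\delta)$-optimal subset using caps of size $O(1+T/\delta)$ and
\[O\left(\frac{d+\ln(1/\zeta)}{\epsilon\delta}\right)\text{ samples.}\]
\end{cor}

\begin{proof}
Given $T$, let $H=\lfloor5T/\delta\rfloor+1$. By \eqref{eq:R}, $t_\beta(\rho^*)\le\frac98T/\beta<H$. Let $m=2d+1$, and let $n$ be the least multiple of $2m$ that is at least $64(m\ln4+\ln(1/\zeta))/(\epsilon\delta)$. Draw $n$ instances, call $\gp$ once with cap $H$, and return the representatives. Lemmas~\ref{lem:stable} and~\ref{lem:agree} prove correctness.

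Given $\rho_1$, run Phase 1 on the one-point space $\{\rho_1\}$, where $m$ is never doubled. Lemma~\ref{lem:phase1} gives $H\le\max\{1,16T/\delta\}$ and $R_{2\beta}(\rho_1)\le\beta H$. Then run Phase 2 on all of $\cP$, and conclude as in Theorem~\ref{thm:main}.
\end{proof}

\paragraph{Returning a single parameter.} With a finer tolerance, Phase 1 solves the whole configuration problem, and no separate procedure for finite spaces is needed afterward.

\begin{cor}\label{cor:single}
Run Phase 1 with $\theta=\epsilon/8$. With probability at least $1-\zeta$, the parameter $\rho_0$ is good, all caps are at most $\bar H$, and the number of samples is $O((\ln P+\ln(1/\zeta))/(\epsilon^2\delta))$.
\end{cor}

\begin{proof}
Apply Lemma~\ref{lem:phase1} and $(1+\epsilon/8)^2\le\sqrt{1+\epsilon}$. The sample size is at most $w_1\max\{m_0,2\ln P\}$.
\end{proof}

\section{Matching lower bounds}\label{sec:lower}

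A learner may be randomized, and it may choose its draws and its calls adaptively. It observes instances through $\gp$. We say it \emph{succeeds with $n$ samples} on a class of problems if, on every problem in the class, with probability at least $1-\zeta$ it draws at most $n$ instances, returns an $(\epsilon,\delta)$-optimal subset, and meets any stated restriction. A problem has \emph{at most $P$ cells} if $|\gp(S,\tau)|\le P$ for all $\tau$ and all samples $S$ from the support of $\Gamma$.

\begin{theorem}\label{thm:lower}
Let $\delta,\zeta\le1/4$, $d\ge1$, and $P\ge16$. Suppose a learner succeeds with $n$ samples on all $d$-dimensional problems with at most $P$ cells whose $\gp$ is both convex and cylindrical.
\begin{enumerate}
\item Even if $\OPT$ is known and caps are unrestricted,
\[n=\Omega\left(\frac{\min\{d,\ln P\}+\ln(1/\zeta)}{\epsilon\delta}\right).\]
If the learner also succeeds for arbitrary functions $\gp$ with at most $P$ cells, then $\ln P$ may replace the minimum.
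\item If the caps must be at most $g(\OPT)$, for any real-valued function $g$ that may depend on $\epsilon,\delta,\zeta,d$, and $P$, then $n=\Omega(\ln P/\delta)$.
\item If the output must have at most $L\le P/16$ elements, then $n=\Omega(\ln(P/L)/(\epsilon^2\delta))$. If $L=1$, then $n=\Omega((\ln P+\ln(1/\zeta))/(\epsilon^2\delta))$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By Parts 1 and 2, every term in Theorem~\ref{thm:main} is necessary for a learner whose caps are bounded in terms of $\OPT$. Part 1 also matches Corollary~\ref{cor:free}, and Part 3 matches Corollary~\ref{cor:single}. Finally, Part 3 shows that our output cannot be made much smaller. For constant $\zeta$, a learner that uses $O(\ln P/(\epsilon\delta))$ samples needs $\Omega(P^{1-O(\epsilon)})$ output parameters in the worst case.

\section{Comparison to prior research}\label{sec:comparison}

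\paragraph{Learning optimal subsets.} Theorem~\ref{thm:main} meets the benchmark of \citet{BSV20} with the same oracle and within the same bound on the cap. We can compare sample sizes using the cell counts recorded in their paper. For branch-and-bound on $v$ binary variables, $\ln|\gp(S,\tau)|=O(d\tau\ln v+d\ln|S|)$. For power-mean linkage on $v$ points, $\ln|\gp(S,\tau)|=O(v+\ln|S|)$. For constant $\zeta$, these counts give the following bounds.
\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{l|ccc}
& \citet{BSV20} & Theorem~\ref{thm:main} & Corollary~\ref{cor:free}\\\hline
Tree search & $\tilde O\big(\frac{d^2\OPT}{\epsilon^2\delta^3}\big)$ & $\tilde O\big(\frac{d\cdot\OPT}{\delta^2}+\frac d{\epsilon\delta}\big)$ & $O\big(\frac d{\epsilon\delta}\big)$\\
Clustering & $\tilde O\big(\frac{v+\OPT/\delta}{\epsilon^2\delta^2}\big)$ & $\tilde O\big(\frac v\delta+\frac1{\epsilon\delta}\big)$ & $O\big(\frac1{\epsilon\delta}\big)$
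\end{tabular}
\end{center}
For clustering the last column always applies, with $T=v$. Like theirs, our results do not bound the time needed to compute $\gp$. Indeed, optimizing even one parameter on a sample can be NP-hard \citep{S26}.

\paragraph{Uniform convergence.} Pseudo-dimension bounds for piecewise-structured losses grow with the complexity of the pieces \citep{BDDKSV21}. \citet{NN26} show that, for piecewise-polynomial objectives, a dependence on the number and degree of the pieces is unavoidable. With pseudo-dimension $D$ and a cap of order $\OPT/\delta$, additive uniform convergence calls for about $D/(\epsilon\delta)^2$ samples. The relative bounds of \citet{LLS01} reduce this to about $D\ln(1/\delta)/(\epsilon^2\delta)$, and Corollary~\ref{cor:single} is a data-dependent counterpart of that known saving. Theorem~\ref{thm:main} and Corollary~\ref{cor:free} go further. By Part 3 of Theorem~\ref{thm:lower}, for small $\epsilon$ they use fewer samples than any method that identifies a good parameter.

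\paragraph{Finite pools of configurations.} The procedures of \citet{KLL17,KLLG19}, \citet{WGS18,WGS19,W20}, and \citet{GL24} need no $\gp$ function, and they control total running time. They do not compete with the optimum of an infinite space. The rate $1/(\epsilon^2\delta)$ in Part 3 of Theorem~\ref{thm:lower} parallels the running time lower bound of \citet{KLL17}. Multiplicative estimates of a single configuration's tail appear in \citet{KLLG19}.

\paragraph{Covers, compression, and geometric sampling.} \citet{ABM19} and \citet{HKLM22} observed that a finite cover of a hypothesis class can be learned at the realizable rate. This idea underlies our linear dependence on $1/\epsilon$. For classification, their bounds scale with the VC dimension. Our convex case adapts the scenario approach of \citet{CC06} to sets that need not be closed, using a form of a theorem of \citet{K71}. Stable compression has also been applied to data-driven linear and integer programming by \citet{YB26}.

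Our cylindrical case builds on vertical decomposition \citep{CEGS91} and on the sampling technique of \citet{CS89}; see \citet{CGS20} for the o-minimal setting. The closest result is due to \citet{EHKS17}. They use the fact that a prism in a hyperplane arrangement is defined by $2d$ hyperplanes, and they analyze the prism around one fixed point. In our version, the count $2d$ refers to whole instances, each with any number of curved boundaries, and the conclusion holds for whichever cylindrical partition the oracle returns.

\section{Conclusion}

We determined, up to constant factors, the number of samples needed to learn an $(\epsilon,\delta)$-optimal subset. For convex or cylindrical pieces, the problem separates into three tasks with different worst-case costs. At constant confidence, finding a cap takes $\Theta(\ln P/\delta)$ samples, discretizing takes $\Theta(\min\{d,\ln P\}/(\epsilon\delta))$, and selecting one parameter takes $\Theta(\ln P/(\epsilon^2\delta))$. A natural next question is the optimal total running time when the learner must discover the cells one run at a time.

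\begin{thebibliography}{99}\small
\bibitem[Alon et~al.(2019)]{ABM19} N.~Alon, R.~Bassily, and S.~Moran. Limits of private learning with access to public data. \emph{NeurIPS}, 2019.
\bibitem[Balcan et~al.(2017)]{BNVW17} M.-F. Balcan, V.~Nagarajan, E.~Vitercik, and C.~White. Learning-theoretic foundations of algorithm configuration for combinatorial partitioning problems. \emph{COLT}, 2017.
\bibitem[Balcan et~al.(2018)]{BDSV18} M.-F. Balcan, T.~Dick, T.~Sandholm, and E.~Vitercik. Learning to branch. \emph{ICML}, 2018.
\bibitem[Balcan et~al.(2020)]{BSV20} M.-F. Balcan, T.~Sandholm, and E.~Vitercik. Learning to optimize computational resources: Frugal training with generalization guarantees. \emph{AAAI}, 2020. arXiv:1905.10819.
\bibitem[Balcan et~al.(2021)]{BDDKSV21} M.-F. Balcan, D.~DeBlasio, T.~Dick, C.~Kingsford, T.~Sandholm, and E.~Vitercik. How much data is sufficient to learn high-performing algorithms? \emph{STOC}, 2021.
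\bibitem[Bousquet et~al.(2020)]{BHMZ20} O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. \emph{COLT}, 2020.
\bibitem[Calafiore and Campi(2006)]{CC06} G.~Calafiore and M.~Campi. The scenario approach to robust control design. \emph{IEEE Transactions on Automatic Control}, 2006.
\bibitem[Chazelle et~al.(1991)]{CEGS91} B.~Chazelle, H.~Edelsbrunner, L.~Guibas, and M.~Sharir. A singly exponential stratification scheme for real semi-algebraic varieties and its applications. \emph{Theoretical Computer Science}, 1991.
\bibitem[Chernikov et~al.(2020)]{CGS20} A.~Chernikov, D.~Galvin, and S.~Starchenko. Cutting lemma and Zarankiewicz's problem in distal structures. \emph{Selecta Mathematica}, 2020.
\bibitem[Clarkson and Shor(1989)]{CS89} K.~Clarkson and P.~Shor. Applications of random sampling in computational geometry, II. \emph{Discrete \& Computational Geometry}, 1989.
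\bibitem[Collins(1975)]{C75} G.~Collins. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. \emph{Automata Theory and Formal Languages}, 1975.
\bibitem[Ezra et~al.(2017)]{EHKS17} E.~Ezra, S.~Har-Peled, H.~Kaplan, and M.~Sharir. Decomposing arrangements of hyperplanes: VC-dimension, combinatorial dimension, and point location. arXiv:1712.02913, 2017.
\bibitem[Graham and Leyton-Brown(2024)]{GL24} D.~Graham and K.~Leyton-Brown. Utilitarian algorithm configuration for infinite parameter spaces. arXiv:2405.18246, 2024.
\bibitem[Gupta and Roughgarden(2017)]{GR17} R.~Gupta and T.~Roughgarden. A PAC approach to application-specific algorithm selection. \emph{SIAM Journal on Computing}, 2017.
\bibitem[Haussler(1992)]{H92} D.~Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. \emph{Information and Computation}, 1992.
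\bibitem[Hopkins et~al.(2022)]{HKLM22} M.~Hopkins, D.~Kane, S.~Lovett, and G.~Mahajan. Realizable learning is all you need. \emph{COLT}, 2022.
\bibitem[Katchalski(1971)]{K71} M.~Katchalski. The dimension of intersections of convex sets. \emph{Israel Journal of Mathematics}, 1971.
\bibitem[Kleinberg et~al.(2017)]{KLL17} R.~Kleinberg, K.~Leyton-Brown, and B.~Lucier. Efficiency through procrastination: Approximately optimal algorithm configuration with runtime guarantees. \emph{IJCAI}, 2017.
\bibitem[Kleinberg et~al.(2019)]{KLLG19} R.~Kleinberg, K.~Leyton-Brown, B.~Lucier, and D.~Graham. Procrastinating with confidence: Near-optimal, anytime, adaptive algorithm configuration. \emph{NeurIPS}, 2019.
\bibitem[Li et~al.(2001)]{LLS01} Y.~Li, P.~Long, and A.~Srinivasan. Improved bounds on the sample complexity of learning. \emph{Journal of Computer and System Sciences}, 2001.
\bibitem[Nguyen and Nguyen(2026)]{NN26} A.~T. Nguyen and V.~A. Nguyen. Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2608.17343, 2026.
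\bibitem[Sharma(2026)]{S26} D.~Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.
\bibitem[van~den Dries(1998)]{vdD98} L.~van~den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem[Weisz et~al.(2018)]{WGS18} G.~Weisz, A.~Gy\"orgy, and C.~Szepesv\'ari. LeapsAndBounds: A method for approximately optimal algorithm configuration. \emph{ICML}, 2018.
\bibitem[Weisz et~al.(2019)]{WGS19} G.~Weisz, A.~Gy\"orgy, and C.~Szepesv\'ari. CapsAndRuns: An improved method for approximately optimal algorithm configuration. \emph{ICML}, 2019.
\bibitem[Weisz et~al.(2020)]{W20} G.~Weisz, A.~Gy\"orgy, W.-I Lin, D.~Graham, K.~Leyton-Brown, C.~Szepesv\'ari, and B.~Lucier. ImpatientCapsAndRuns: Approximately optimal algorithm configuration from an infinite pool. \emph{NeurIPS}, 2020.
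\bibitem[Ye and Bennouna(2026)]{YB26} Y.~Ye and O.~Bennouna. Solving linear and integer programs faster using data. arXiv:2605.25635, 2026.
\end{thebibliography}

\appendix

\section{Proof of the multiplicative deviation bound}\label{app:relative}

The usual symmetrization argument counts behaviors on a ghost sample, which the learner cannot see. We avoid this by comparing two samples that \emph{both} violate the lemma.

\begin{proof}[Proof of Lemma~\ref{lem:relative}]
Let $\lambda=\theta/8$, so that $\lambda^2\nu n\ge16m$. The function $\Delta(x,y)=|x-y|/(x+y+\nu)$ is a metric on $[0,\infty)$ \citep{H92}. If $\Delta(x,y)\le2\lambda$, then
\[x\le\frac{(1+2\lambda)y+2\lambda\nu}{1-2\lambda}\le\frac{1+\theta/2}{1-\theta/4}\max\{y,\nu\}\le(1+\theta)\max\{y,\nu\},\]
and likewise with $x$ and $y$ exchanged. Call $S$ \emph{bad} if some pair $(f,s)$ has $N(S,s)\le e^m$ and $\Delta(\hat G_f(s),G_f(s))>2\lambda$. For each bad $S$, fix such a pair $(f_S,s_S)$. It suffices to show that $p=\Pr[S\text{ is bad}]$ is at most $e^{-2m}$.

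\paragraph{Two bad samples.} Let $S'$ be an independent copy of $S$, with empirical tails $\hat G'$, and let $SS'$ be the concatenation. By symmetry, with probability at least $p^2/2$ both samples are bad and $s_S\le s_{S'}$. Since $N$ is nondecreasing in the cap, we then have
\[N(SS',s_S)\le N(S,s_S)\,N(S',s_{S'})\le e^{2m}.\]
Condition only on a bad $S$, and write $G=G_{f_S}(s_S)$. Bernstein's inequality gives
\[\Pr\left[|\hat G'_{f_S}(s_S)-G|>\lambda(G+\nu)\right]\le2\exp\left(-\frac{n\lambda^2(G+\nu)^2}{2G+\frac23\lambda(G+\nu)}\right)\le2e^{-3\lambda^2\nu n/8}\le2e^{-6m}.\]
Outside this event, $\Delta(\hat G'_{f_S}(s_S),G)\le\lambda$. Let $\cE$ be the event that some $(f,s)$ has $N(SS',s)\le e^{2m}$ and $\Delta(\hat G_f(s),\hat G'_f(s))>\lambda$. By the triangle inequality,
\begin{equation}\label{eq:twobad}
p^2/2\le2e^{-6m}+\Pr[\cE].
\end{equation}

\paragraph{Random swaps.} Swap the $i$th entries of $S$ and $S'$ according to independent uniform signs $\sigma_i$. This preserves both the distribution of $(S,S')$ and the numbers $N(SS',s)$. So we may fix the $2n$ instances and bound the probability of $\cE$ over the signs.

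Call $s$ \emph{admissible} if $N(SS',s)\le e^{2m}$. If no $s$ is admissible, then $\cE$ does not occur. Otherwise, group the functions in $\cF$ by their capped values on $SS'$. These groupings become finer as $s$ grows, and for admissible $s$ they have at most $e^{2m}$ classes. So one of them is finest among the admissible ones, and it suffices to consider one function $f$ from each of its classes.

Let $v_i$ and $v_i'$ be the values of $f$ on the $i$th pair of instances. Then
\[n\big(\hat G_f(s)-\hat G'_f(s)\big)=\sum_{i:v_i\ge s}\sigma_i-\sum_{i:v'_i\ge s}\sigma_i.\]
Order the indices by decreasing $v_i$ for the first sum and by decreasing $v_i'$ for the second. The sums become values $W_k$ and $W'_{k'}$ of two simple random walks, where $k+k'=n(\hat G_f(s)+\hat G'_f(s))$. Hence $\Delta(\hat G_f(s),\hat G'_f(s))>\lambda$ implies that one of the four walks $\pm W,\pm W'$ exceeds $\lambda k+\lambda\nu n/2$ at some time $k$. The process $\exp(2\lambda W_k-2\lambda^2k)$ is a nonnegative supermartingale that starts at $1$. By the maximal inequality, each of the four events has probability at most $e^{-\lambda^2\nu n}\le e^{-16m}$.

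Thus $\Pr[\cE]\le4e^{-14m}$. By \eqref{eq:twobad}, $p^2\le4e^{-6m}+8e^{-14m}\le5e^{-6m}\le e^{-4m}$.
\end{proof}

\section{Proof of the compression lemma}\label{app:geometry}

\subsection{Convex cells}

We use two classical theorems. Helly's theorem states that if finitely many convex sets in $\R^k$ have empty intersection, then some $k+1$ or fewer of them do. Steinitz's theorem states that if finitely many vectors positively span $\R^k$, then some $2k$ or fewer of them do.

For an affine subspace $\Lambda$ and a convex set $C$, let
\[X_\Lambda(C)=\big\{(x,r)\in\Lambda\times(0,1]:\{y\in\Lambda:\|y-x\|<r\}\subseteq C\big\}.\]
This set is convex. It is closed in $\Lambda\times(0,1]$ because the balls are open. If $C$ is nonempty with affine hull $\Lambda$, then $C$ has a relative interior point, so $X_\Lambda(C)$ is nonempty. The function $\phi(x,r)=\|x\|^2+1/r$ is strictly convex on $\Lambda\times(0,1]$ and has compact sublevel sets. It therefore has a unique minimizer on $X_\Lambda(C)$. So the center of $C$ is well defined and lies in $C$.

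\begin{lemma}\label{lem:convex}
Let $C_1,\dots,C_n\subseteq\R^d$ be convex sets with nonempty intersection $C$, and write $C_J=\bigcap_{i\in J}C_i$. There is a set $B\subseteq[n]$ with $|B|\le2d+1$ such that $C_J$ and $C$ have the same center whenever $B\subseteq J\subseteq[n]$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the affine hull of $C$, and let $k=\dim\Lambda$.

We first find a set $B_1$ with $|B_1|\le2(d-k)$ and $C_{B_1}\subseteq\Lambda$. This step is essentially due to \citet{K71}. If $k=d$, take $B_1=\emptyset$. Otherwise, translate (for this step only) so that $0$ is in the relative interior of a $k$-simplex $\Sigma\subseteq C$. Suppose, for a contradiction, that for every $J$ with $|J|\le2(d-k)$ there is a point $y_J\in C_J\setminus\Lambda$. Let $Q_i\subseteq C_i$ be the convex hull of $\Sigma$ and the points $y_J$ with $i\in J$. These sets are polytopes, and $\Sigma\subseteq\bigcap_iQ_i\subseteq\Lambda$.

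Write each $Q_i$ as a finite intersection of closed half-spaces, and keep those of the form $\{x:u\cdot x\le0\}$. The kept half-spaces intersect in a cone that coincides with $\bigcap_iQ_i$ near $0$, so this cone is $\Lambda$. By Farkas' lemma, their normals $u$ positively span $\Lambda^\perp$. By Steinitz's theorem, at most $2(d-k)$ of the normals already do so, and the corresponding half-spaces intersect in $\Lambda$. Let $J$ index polytopes that supply these half-spaces, one for each. Then $y_J\in\bigcap_{i\in J}Q_i\subseteq\Lambda$, a contradiction.

Next, let $\phi^*$ be the minimum of $\phi$ on $X_\Lambda(C)=\bigcap_iX_\Lambda(C_i)$. The convex sets $X_\Lambda(C_1),\dots,X_\Lambda(C_n)$ and $\{\phi<\phi^*\}$ lie in a space of dimension $k+1$ and have empty intersection. By Helly's theorem, at most $k+2$ of them have empty intersection, and $\{\phi<\phi^*\}$ must be among these. So there is a set $B_2$ with $|B_2|\le k+1$ such that $\phi\ge\phi^*$ on $X_\Lambda(C_{B_2})$.

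Let $B=B_1\cup B_2$, so $|B|\le2d-k+1$. If $J\supseteq B$, then $C\subseteq C_J\subseteq\Lambda$, so $C_J$ has affine hull $\Lambda$. Moreover, $X_\Lambda(C)\subseteq X_\Lambda(C_J)\subseteq X_\Lambda(C_{B_2})$. The minimizer of $\phi$ on $X_\Lambda(C)$ therefore also minimizes $\phi$ on $X_\Lambda(C_J)$. By uniqueness, the centers coincide.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compress}, convex case]
Let $C_j$ be the cell of $\gp(\{j\},H)$ that contains $\rho^*$, so $C_j\subseteq A_j$. The cell of $\gp(S,H)$ that contains $\rho^*$ is $\bigcap_{j\in S}C_j$. Let $V(S)$ be the one-point set containing its center. Part 1 is immediate, and Part 2 is Lemma~\ref{lem:convex}.
\end{proof}

\subsection{Cylindrical cells}

Say that a partition is \emph{adapted} to a set if the set is a union of its cells. Fix $x\in\R^d$. Call a nonempty finite sequence of subsets of $\R^d$ \emph{compatible} if all of them contain $x$ and some cylindrical partition is adapted to all of them. Every nonempty subsequence of a compatible sequence is compatible.

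\begin{lemma}\label{lem:prism}
There is a map $\Phi$ that assigns a subset of $\R^d$ to each compatible sequence $\mathcal C=(C_1,\dots,C_n)$, such that:
\begin{enumerate}
\item $x\in\Phi(\mathcal C)\subseteq\bigcap_iC_i$;
\item there is a set $B$ of at most $2d$ positions such that $\Phi(\mathcal J)=\Phi(\mathcal C)$ for every nonempty subsequence $\mathcal J$ that includes the positions in $B$;
\item every cylindrical partition adapted to $C_1,\dots,C_n$ is adapted to $\Phi(\mathcal C)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $d$. For $d=0$, take $\Phi(\mathcal C)=\R^0$ and $B=\emptyset$. For $d\ge1$, write $x=(y^*,z^*)$, and let $\Phi'$ be the map for the point $y^*\in\R^{d-1}$.

\paragraph{Construction.} Every fiber $(C_i)_y$ has finitely many connected components, which we number from left to right. Suppose $z^*$ lies in component number $r_i$ of $(C_i)_{y^*}$. Let $E_i\subseteq C_i$ be the set whose fiber over each $y$ is component number $r_i$ of $(C_i)_y$, or is empty if there is no such component. Note that $E_i$ depends only on $C_i$ and $x$.

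The intervals $(E_i)_{y^*}$ all contain $z^*$. Their parts to the left of $z^*$ are therefore nested, and so are their parts to the right. Let $a$ be the first index with the smallest left part, and let $b$ be the first index with the smallest right part. Define
\[W=E_a\cap E_b\qquad\text{and}\qquad C_i'=\{y\in\R^{d-1}:W_y\subseteq(C_i)_y\}.\]
Then $W_{y^*}=\bigcap_i(E_i)_{y^*}$, so $x\in W$ and $y^*\in C_i'$ for every $i$.

Take any cylindrical partition adapted to $C_1,\dots,C_n$, and let $D_1,\dots,D_r$ be its cells over a base cell $U$. For $y\in U$, the components of $(C_i)_y$ correspond, in order, to the maximal runs of consecutive cells among $D_1,\dots,D_r$ that lie in $C_i$. These runs do not depend on $y$. So the partition is adapted to every $E_i$, and hence to $W$. It follows that the truth of $W_y\subseteq(C_i)_y$ is the same for all $y\in U$. That is, the base is adapted to every $C_i'$. In particular, $\mathcal C'=(C_1',\dots,C_n')$ is compatible, and we may define
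\[\Phi(\mathcal C)=W\cap\big(\Phi'(\mathcal C')\times\R\big).\]
This definition does not depend on a choice of partition.

\paragraph{Verification.} For Part 1, $x\in W$ and $y^*\in\Phi'(\mathcal C')$, so $x\in\Phi(\mathcal C)$. If $(y,z)\in\Phi(\mathcal C)$, then $y\in C_i'$ and hence $z\in W_y\subseteq(C_i)_y$ for every $i$.

For Part 2, let $B'$ be the set of at most $2(d-1)$ positions that the induction gives for $\mathcal C'$, and let $B=B'\cup\{a,b\}$. On a subsequence that includes $B$, the construction selects the same $a$ and $b$. It thus produces the same $W$, and the same $C_i'$ at each remaining position. These sets form a subsequence of $\mathcal C'$ that includes $B'$, so the value of $\Phi'$ is also the same.

For Part 3, we showed that such a partition is adapted to $W$ and that its base is adapted to every $C_i'$. By induction, the base is adapted to $\Phi'(\mathcal C')$. Hence the partition is adapted to $\Phi(\mathcal C)$.
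\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compress}, cylindrical case]
Take $x=\rho^*$. For $j\in S$, the set $A_j$ contains $\rho^*$ and is a union of cells of $\gp(S,H)$. So $(A_j)_{j\in S}$ is compatible, and we let $V(S)=\Phi((A_j)_{j\in S})$. By Parts 1 and 3 of Lemma~\ref{lem:prism}, $V(S)$ lies in every $A_j$ and contains the entire cell of $\rho^*$. In particular it contains $\hat\rho(S)$, however that point is chosen. Part 2 of Lemma~\ref{lem:prism} supplies $B$.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

We prove the three parts of Theorem~\ref{thm:lower} in turn. The last two constructions are one-dimensional, and adding coordinates that do not affect the loss extends them to any $d$.

Parts 1 and 3 share a calculation. Let $M=1+\lceil1/\delta\rceil$. Suppose each $\rho$ has loss $M$ with probability $p_\rho$ and loss $1$ otherwise, where $\min_\rho p_\rho=\delta$. Then $R_{\delta/2}(\rho)=R_{\delta/4}(\rho)=1+(M-1)p_\rho$, and $\OPT=1+(M-1)\delta\le2(M-1)\delta$. Therefore
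\begin{equation}\label{eq:gap}
p_\rho\ge(1+\epsilon)\delta\quad\Longrightarrow\quad R_{\delta/2}(\rho)\ge(1+\epsilon/2)\OPT>\sqrt{1+\epsilon}\cdot\OPT.
\end{equation}

\begin{proof}[Proof of Part 1]
Let $\cP=\R^d$, $k=\min\{d,\lfloor\log_3P\rfloor\}$, and $q=2\epsilon\delta\le1/2$. Draw a hidden vector $x$ uniformly from $[0,1]^k$. The distribution $\Gamma$ has three kinds of instance.
\begin{itemize}
\item With probability $\delta$, every parameter has loss $M$.
\item For each $i\in[k]$, with probability $q/k$ the instance is the \emph{key} $(i,x_i)$. Its loss is $1$ if $\rho_i=x_i$ and $M$ otherwise.
\item With the remaining probability, every parameter has loss $1$.
\end{itemize}
A key splits $\cP$ according to the sign of $\rho_i-x_i$, and the other instances do not split it. The common refinements are grids with at most $3^k\le P$ cells, which are convex and cylindrical. The value $\OPT$ does not depend on $x$. By \eqref{eq:gap}, a good parameter must match $x$ in more than $k/2$ coordinates.

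Condition on the first $n$ draws and on the learner's random choices. Each $x_i$ whose key has not been drawn is still uniform, so almost surely no member of a finite output matches it. The learner therefore almost surely fails whenever at most $k/2$ of these draws are keys. If $n\le k/(4q)$, this has probability at least $1/2>\zeta$ by Markov's inequality. It always has probability at least $(1-q)^n\ge e^{-2qn}$. Hence
\[n\ge\max\left\{\frac{k}{8\epsilon\delta},\frac{\ln(1/\zeta)}{4\epsilon\delta}\right\}.\]
For arbitrary functions $\gp$, carry out the construction in $\R^k$ with $k=\lfloor\log_3P\rfloor$, and relabel the parameters by a Borel bijection from $\R^k$ to $\R^d$.
\end{proof}

\begin{proof}[Proof of Part 2]
Let $N=P-3$, and divide $\cP=[0,N+1)$ into the blocks $[i,i+1)$ for $0\le i\le N$. Fix an integer $K>\max\{1,g(1)\}$. An instance is a pair $(\xi,x)\in\{0,1\}^N\times(0,1)$. On block $i\ge1$, the loss is $1$ if $\xi_i=0$ and $\infty$ otherwise. On block $0$, the loss is $K$ at $\rho=x$ and $\infty$ elsewhere. For caps below $K$, $\gp$ returns the blocks. For larger caps it also splits block $0$ into $[0,x)$, $\{x\}$, and $(x,1)$.

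In each of our distributions $x$ is constant, so there are at most $P$ cells. Under $\Gamma_0$, the bits $\xi_i$ are independent Bernoulli($\delta$) variables. Then every $\rho\ne x$ has $R_{\delta/2}(\rho)=\infty$, and $x$ is the only good parameter. For $i\ge1$, the distribution $\Gamma_i$ is the same except that $\xi_i=0$ always. Then $\OPT=1$.

Let $\cE$ be the event that the learner halts within $n$ draws having used only caps below $K$. Neither this event nor the output on this event depends on $x$. A finite output almost surely misses a uniformly random $x$, so $\Pr_0[\cE]\le\zeta$. The restriction on caps gives $\Pr_i[\cE]\ge1-\zeta$ for all $i\ge1$.

Let $Z$ count the indices $i$ with $\xi_i=0$ in all of the first $n$ draws. Under $\Gamma_0$, it is binomial with mean $\mu=N(1-\delta)^n$. The average of $\Gamma_1^n,\dots,\Gamma_N^n$ has density $Z/\mu$ with respect to $\Gamma_0^n$. Hence
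\[\frac12\le\frac1N\sum_{i=1}^N\Pr\nolimits_i[\cE]-\Pr\nolimits_0[\cE]\le\frac12\,\E_0\left|\frac Z\mu-1\right|\le\frac1{2\sqrt\mu}.\]
So $Ne^{-2\delta n}\le\mu\le1$, which gives $n\ge\ln(P-3)/(2\delta)$.
\end{proof}

\begin{proof}[Proof of Part 3]
Divide an interval into $P$ blocks, which $\gp$ always returns. An instance is a vector $\xi\in\{0,1\}^P$. The loss on block $i$ is $M$ if $\xi_i=1$ and $1$ otherwise. Under $\Gamma_0$, the bits are independent Bernoulli($(1+\epsilon)\delta$) variables. Under $\Gamma_i$, bit $i$ is instead Bernoulli($\delta$). By \eqref{eq:gap}, only block $i$ contains good parameters under $\Gamma_i$. The Kullback--Leibler divergence between these two Bernoulli laws, in either order, is at most the corresponding $\chi^2$-divergence, which is at most $2\epsilon^2\delta$.

Let $\cE_i$ be the event that the learner halts within $n$ draws and returns at most $L$ parameters, one of which lies in block $i$. Then $\Pr_i[\cE_i]\ge3/4$. Since $\sum_i\Pr_0[\cE_i]\le L$, some $i$ has $\Pr_0[\cE_i]\le L/P$. For that $i$, the data processing inequality gives
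\[2n\epsilon^2\delta\ge\Pr\nolimits_i[\cE_i]\ln\frac1{\Pr_0[\cE_i]}-\ln2\ge\frac34\ln\frac PL-\ln2\ge\frac12\ln\frac PL.\]
If $L=1$, then also $\Pr_2[\cE_1]\le\zeta$. The distributions $\Gamma_1$ and $\Gamma_2$ differ in two bits, so the same inequality gives $4n\epsilon^2\delta\ge\frac34\ln(1/\zeta)-\ln2\ge\frac14\ln(1/\zeta)$.
\end{proof}

\end{document}
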